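# A Short Proof of a Corrected Probabilistic Completeness Theorem for HyRRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of probabilistic completeness for HyRRT, the planner of Wang and Sanfelice for hybrid systems. The hypotheses are those of the original proof: uniform sampling, Lipschitz maps on inflated flow and jump sets, and a reference plan with piecewise constant input and a positive margin. With $\ell$ random roots and $k$ iterations, except with probability at most $a\exp(-b\min\{k,\ell\})$, the search tree contains a motion plan for the inflated system, and replaying inputs stored in the tree yields one that is close to the reference plan. The proof consists of one deterministic estimate and one use of independence. The published theorem claims more: it allows a fixed number of roots and takes the close plan to be a path of the tree. We show by counterexamples that it is false in both respects. Its conclusion does hold if $\ell\ge k$ and the planner is modified to occasionally extend its newest vertex.

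## 1 Introduction

A sampling-based planner is probabilistically complete if its chance of missing an existing motion plan vanishes as the number of iterations grows. For the rapidly-exploring random trees (RRT) algorithm [3] with random inputs and durations, Kleinbort et al. [4] obtained an exponential failure bound, assuming Lipschitz dynamics and a plan with positive clearance. They place balls along the plan, bound the probability of advancing from one ball to the next, and estimate a binomial tail. Their corrigendum [5] makes the radii of the balls increase.

Wang and Sanfelice [1] carried this approach over to systems that both flow and jump; an expanded treatment is [2]. Their main theorem concerns their algorithm HyRRT, run on an inflated system. It asserts that, except with probability $a\exp(-bk)$, a plan close to a given reference plan is found within $k$ iterations. The proof is included in the arXiv source files of [1]. It has separate probability lemmas for flows, jumps, and nearest neighbors, a tuned subdivision of the plan, a result on concatenating close arcs, and a reduction to the case of positive clearance.

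This paper separates the probability from the dynamics. Cut the reference plan into $N$ pieces. If the random draws of $N$ consecutive iterations nearly agree with these pieces, then the planner reaches the goal from *any* tree that has a root near the start. This event involves only the draws, so disjoint blocks of $N$ iterations are independent attempts, and the exponential bound follows at once.

**The theorem of [1] is false as printed, so what we prove is a corrected version.** Its sampling and Lipschitz assumptions must be read for the inflated system, as its original proof does. Even then, two corrections are needed.

1. The failure probability depends on the number $\ell$ of roots. The bound $a\exp(-bk)$ holds if $\ell\ge k$, or if some root is close enough to the start of the reference plan.
2. The tree contains a motion plan, but it may never contain one close to the reference plan. A close plan is obtained by replaying the inputs of consecutively added edges.

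Theorem 5.7 proves the corrected statement, with the original closeness parameters and with no change to how the tree is grown. Corollary 5.9 obtains the close plan as a path of the tree for a modified selection rule. Proposition 6.1 shows that neither correction can be dropped.

Several ingredients come from earlier work. Following a plan piece by piece with growing errors, and controlling the nearest neighbor by the triangle inequality, are from [4], [5]. Sensitivity estimates like Lemma 5.6, and the comparison of trajectories after rescaling time, appear in [4], [6]. Inflation is from [1]. Waiting for a favorable block of trials is a standard device; see [9]. Moncton and Frew [7] recently showed that pruning can keep the SST planner from retaining paths close to a reference path, and noted that the sampled segments need not connect. HyRRT does not prune. Our counterexample relies instead on shrinking nearest-neighbor cells, and is related in spirit to the non-optimality of RRT [10].

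Section 2 fixes notation, Section 3 states the problem, and Section 4 recalls HyRRT. Section 5 contains the main result and its proof. Section 6 gives the counterexamples.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\overline S$ for the closure of $S$. Probability and expectation are written $\Pr$ and $\mathbb E$.

### 2.2 Preliminaries

As in [1], [8], a hybrid system $\mathcal H=(C,f,D,g)$ with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$ has the form

$$
\dot x=f(x,u),\quad (x,u)\in C,\qquad\qquad x^+=g(x,u),\quad (x,u)\in D .
$$

The projections of $C$ and $D$ onto the state space are $C'$ and $D'$. Their projections onto the input space are $U_C$ and $U_D$.

Only compact hybrid time domains are needed. Such a domain is a set $\bigcup_{j=0}^J I^j\times\{j\}$, where $I^j=[s_j,s_{j+1}]$ and $0=s_0\le\dots\le s_{J+1}=T$. Its last point is $(T,J)$.

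**Definition 2.1** (Solution pair). A pair $\psi=(\phi,u)$ on such a domain, with $\psi(0,0)\in\overline C\cup D$, is a solution pair to $\mathcal H$ if:

1. on each $I^j$ of positive length, $\phi(\cdot,j)$ is absolutely continuous, $u(\cdot,j)$ is measurable and bounded, $\psi(t,j)\in C$ at interior points, and $\dot\phi=f(\phi,u)$ almost everywhere;
2. whenever $(t,j)$ and $(t,j+1)$ are both in the domain, $\psi(t,j)\in D$ and $\phi(t,j+1)=g(\psi(t,j))$.

**Definition 2.2** (Concatenation). The concatenation $\psi_1|\psi_2$ consists of $\psi_1$ followed by $\psi_2$, with the latter shifted to begin at the last point of $\operatorname{dom}\psi_1$. At that point it takes the value $\psi_2(0,0)$.

**Definition 2.3** (Closeness). Arcs $\phi$ and $\phi'$ are $(\tau,\epsilon)$-close if each $(t,j)\in\operatorname{dom}\phi$ with $t+j\le\tau$ admits $(s,j)\in\operatorname{dom}\phi'$ with $|t-s|<\epsilon$ and $|\phi(t,j)-\phi'(s,j)|<\epsilon$, and the same holds with $\phi$ and $\phi'$ exchanged.

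## 3 Problem Statement and an Example

**Problem 1.** Let $\mathcal P=(X_0,X_f,X_u,(C,f,D,g))$, where $X_0,X_f\subset\mathbb R^n$ and $X_u\subset\mathbb R^n\times\mathbb R^m$. Find a *motion plan* to $\mathcal P$, that is, a solution pair that takes no value in $X_u$ and whose state starts in $X_0$ and ends in $X_f$.

**Example 3.1** (Two routes to one state). Let $n=m=1$ and write $A_s=[s-1,s+1]$. Take

$$
C=\{30\}\times\{0\},\qquad f=0,\qquad D=\{0,10,20\}\times\{0\}.
$$

Let $g$ be any globally Lipschitz function that satisfies, for $|u|\le1$,

$$
g(x,u)=\begin{cases}20,&x\in A_0,\\ 20+u^3,&x\in A_{10},\\ 30,&x\in A_{20}.\end{cases}
$$

If $X_0\supset A_0$, $X_f=A_{30}$, and $X_u=\emptyset$, then the two jumps $0\to20\to30$ with zero input form a motion plan. We return to this example in Section 6.

## 4 The HyRRT Algorithm

### 4.1 Overview

HyRRT grows a search tree whose vertices carry states and whose edges carry solution pairs. We identify a vertex with its state when measuring distances. Each edge is the *extension* of a state $y$ by a *move* $w$, of which there are two kinds.

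- A **flow move** is $w=(\theta,v)$, with duration $\theta$ and constant input $v$. The extension requires $(y,v)\in C$. It follows $\dot x=f(x,v)$ from $y$ for time $\theta$, and is cut short only if it cannot continue in $C$.
- A **jump move** is an input value $w=v$. The extension requires $(y,v)\in D$ and jumps from $y$ to $g(y,v)$. The input recorded after the jump does not affect the state, and is chosen to avoid $X_u$ when possible.

These are the simulator conventions in the source files of [1]. An extension is *accepted* if it is defined and avoids $X_u$.

### 4.2 Construction of the Search Tree

Fix $p_n\in(0,1)$ and sets $X_c\supset\overline{C'}$ and $X_d\supset D'$. The tree starts with $\ell\ge1$ roots sampled from $X_0$. Each iteration has three steps.

**Step 1.** Make a random *draw*, independently of the past. It consists of:

- a flag, equal to *flow* with probability $p_n$ and to *jump* otherwise;
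- a point $x_{rand}$, taken from $\overline{C'}$ or $D'$ according to the flag;
- a coin showing *flow* or *jump*, each with a fixed positive probability;
- one flow move and one jump move.

**Step 2.** Select a vertex $y$ nearest to $x_{rand}$ among those in $X_c$ (flag *flow*) or in $X_d$ (flag *jump*). Ties are broken arbitrarily.

**Step 3.** Extend $y$ by the flow move if $y\in\overline{C'}\setminus D'$, by the jump move if $y\in D'\setminus\overline{C'}$, and by the move named by the coin if $y$ is in both sets. If the extension is accepted, add it as an edge ending at a new vertex.

If a step cannot be carried out, the tree is left unchanged. Drawing the coin and both moves in advance, even when some go unused, does not alter the distribution of the tree.

### 4.3 Solution Checking

A path of the tree represents the concatenation of its edges. Adjacent edges share a state, and each junction keeps the initial pair of the later edge, which lies in $C$ for a flow and in $D$ for a jump. Every path therefore represents a solution pair that avoids $X_u$. The check in [1] looks for a path from a vertex in $X_0$ to a vertex in $X_f$.

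**Definition 4.1** (Replay). Given a list of consecutively added edges, start at the initial state of the first edge. Apply the moves of the edges in order, each from the state where the previous one ended. If all these extensions are accepted, their concatenation is the *replay* of the list.

For the same reason as above, a replay is a solution pair that avoids $X_u$. After $k$ iterations, all replays can be read off from at most $k$ forward simulations, one for each starting edge. No knowledge of a reference plan is needed.

## 5 Probabilistic Completeness Analysis

Section 5.1 states the assumptions. Section 5.2 proves the deterministic estimate, and Section 5.3 proves the main result.

### 5.1 Inflated Hybrid System and Assumptions

**Definition 5.1** (Inflation [1]). For $\delta>0$, let $C_\delta=C+(\delta\mathbb B\times\delta\mathbb B)$ and $D_\delta=D+(\delta\mathbb B\times\delta\mathbb B)$. The inflated problem is $\mathcal P_\delta=(X_0,X_f,X_u,(C_\delta,f,D_\delta,g))$.

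From now on, HyRRT is run on $\mathcal P_\delta$. The following assumptions are those of [1], with the first three imposed on the inflated system; see Remark 6.2.

**Assumption 5.2.** For some $T_m>0$, the set of flow moves is $[0,T_m]\times U_{C_\delta}$. The set of jump moves is $U_{D_\delta}$.

**Assumption 5.3.** The roots, the points $x_{rand}$, and the moves are sampled uniformly from their respective sets, which in particular have finite measure. All random choices use independent randomness.

**Assumption 5.4.** There is $\lambda>0$ such that

$$
|f(x,u)-f(y,u)|\le\lambda|x-y|,\qquad |f(x,u)-f(x,v)|\le\lambda|u-v|
$$

whenever the pairs involved lie in $C_\delta$, and

$$
|g(x,u)-g(y,v)|\le\lambda(|x-y|+|u-v|)
$$

whenever they lie in $D_\delta$.

**Assumption 5.5.** There are $\delta'>0$ and a motion plan $\psi=(\phi,u)$ to $\mathcal P$, with last hybrid time $(T,J)$, such that:

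1. $\phi(0,0)+\delta'\mathbb B\subset X_0$ and $\phi(T,J)+\delta'\mathbb B\subset X_f$;
2. $\psi(t,j)+(\delta'\mathbb B\times\delta'\mathbb B)$ is disjoint from $X_u$ for every $(t,j)\in\operatorname{dom}\psi$;
3. $u$ is piecewise constant during flows, with finitely many pieces.

We set $\tilde\delta=\min\{\delta,\delta'\}$.

### 5.2 A Deterministic Estimate

Cut $\psi$ into $N$ pieces, each of which is either one jump or a constant-input flow of duration at most $T_m$. Piece $i$ leads from a state $x_{i-1}$ to a state $x_i$. Its move is $w_i=u_i$ for a jump and $w_i=(\theta_i,u_i)$, with $\theta_i>0$, for a flow.

To compare flows of different durations, parameterize a flow of duration $\theta$ by $\sigma\in[0,1]$, so that the elapsed time is $\sigma\theta$. Parameterize a jump by $\sigma\in\{0,1\}$. Let $\xi_i(\sigma)$ be the state along piece $i$.

**Lemma 5.6.** *Under Assumptions 5.2, 5.4, and 5.5, there is $L\ge1$ with the following property. Let $y$ be a state, let $w$ be a move of the same kind as $w_i$, and put $\eta=|y-x_{i-1}|+|w-w_i|$. If $L\eta<\tilde\delta$, then the extension of $y$ by $w$ is accepted and is not cut short, and its state $\xi$ satisfies $|\xi(\sigma)-\xi_i(\sigma)|\le L\eta$ for all $\sigma$.*

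*Proof.* Consider first a flow piece. Definition 5.1 and item 2 of Assumption 5.5 give

$$
|z-\xi_i(\sigma)|<\tilde\delta,\quad |v-u_i|<\tilde\delta\qquad\Longrightarrow\qquad (z,v)\in C_\delta\setminus X_u \tag{1}
$$

for $0<\sigma<1$. Since the inequalities are strict and $\xi_i$ is continuous, (1) also holds for $\sigma=0,1$. Let $M$ bound the continuous functions $|f(\xi_i(\cdot),u_i)|$ over all flow pieces, and set

$$
L=\max\{\lambda,\ (1+M+\lambda T_m)\exp(\lambda T_m)\}.
$$

For $w=(\theta,v)$, we compare

$$
\frac{d\xi}{d\sigma}=\theta f(\xi,v),\quad \xi(0)=y,\qquad\text{with}\qquad \frac{d\xi_i}{d\sigma}=\theta_i f(\xi_i,u_i).
$$

Put $\Delta=|\xi-\xi_i|$. As long as $\Delta<\tilde\delta$, (1) allows us to use Assumption 5.4. The two right-hand sides then differ by at most $\lambda T_m(\Delta+\eta)+M\eta$, so

$$
\Delta(\sigma)\le(1+M+\lambda T_m)\eta+\lambda T_m\int_0^\sigma\Delta(s)\,ds .
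$$

Grönwall's inequality gives $\Delta\le L\eta<\tilde\delta$. Thus $\xi$ stays in a compact subset of an open set on which $f(\cdot,v)$ is Lipschitz, and it exists up to $\sigma=1$. By (1), the pair $(\xi,v)$ remains in $C_\delta\setminus X_u$.

For a jump piece and $w=v$, Definition 5.1 and Assumption 5.5 likewise give $(y,v)\in D_\delta\setminus X_u$. Hence $|g(y,v)-x_i|\le\lambda\eta\le L\eta<\tilde\delta$. The input value that $\psi$ takes just after this jump is therefore safe at $g(y,v)$, and the extension is accepted. ∎

### 5.3 Main Result

**Theorem 5.7.** *Suppose Assumptions 5.2–5.5 hold. There are $a,b>0$, independent of $k$ and $\ell$, with the following property. When HyRRT is run on $\mathcal P_\delta$ with $\ell$ roots for $k$ iterations, then, except with probability at most $a\exp(-b\min\{k,\ell\})$, both of the following hold:*

1. *some path of the search tree represents a motion plan to $\mathcal P_\delta$;*
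2. *some replay is a motion plan $\psi'=(\phi',u')$ to $\mathcal P_\delta$ such that $\phi'$ is $(\tilde\tau,\tilde\delta)$-close to $\phi$, where $\tilde\tau=\max\{T+J,T'+J'\}$ and $(T',J')$ is the last hybrid time of $\psi'$.*

*In particular, the failure probability is at most $a\exp(-bk)$ if $\ell\ge k$. For some $\epsilon>0$, the bound $a\exp(-bk)$ also holds for every prescribed finite set of roots in $X_0$ that meets $\phi(0,0)+\epsilon\mathbb B$.*

*Proof.* Choose $\epsilon>0$ with $(4L)^N\epsilon<\tilde\delta$, and put $r_i=(4L)^i\epsilon$. Each root lies within $\epsilon$ of $x_0$ with some probability $p_0>0$. If $N=0$, such a root, paired with the input $u(0,0)$, is itself the required plan, regarded as a path and a replay with no edges. So assume $N\ge1$.

Lemma 5.6, applied with $\eta\le4r_{i-1}$, gives the following.

> $(\ast)$ If $|y-x_{i-1}|\le3r_{i-1}$ and $|w-w_i|\le\epsilon$, then the extension of $y$ by $w$ is accepted, is not cut short, and is within $r_i$ of $\xi_i$ at every $\sigma$.

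*Probability of a good block.* Say that a draw *matches* piece $i$ if:

- its flag and its coin both name the kind of piece $i$;
- $|x_{rand}-x_{i-1}|\le\epsilon$;
- its move of that kind is within $\epsilon$ of $w_i$.

A match has positive probability, because the inflated sampling sets contain neighborhoods of $x_{i-1}$ and $u_i$, and $\theta_i\in(0,T_m]$ for a flow.

Call a block of $N$ consecutive iterations *good* if its $i$th draw matches piece $i$ for every $i$. This has a fixed probability $p>0$. Disjoint blocks are independent, since goodness depends only on the draws. The probability that there is no root within $\epsilon$ of $x_0$, or no good block, is therefore at most

$$
(1-p_0)^\ell+(1-p)^{\lfloor k/N\rfloor}\le\exp(-p_0\ell)+3\exp(-pk/N). \tag{2}
$$

For prescribed roots as in the statement, the first term is absent. Take $a=4$ and $b=\min\{p_0,p/N\}$. It remains to show that such a root and a good block imply items 1 and 2.

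*Item 1.* We claim that, after $i$ iterations of the good block, some vertex lies within $r_i$ of $x_i$. For $i=0$, the root is such a vertex.

Assume the claim for $i-1$. Since $r_{i-1}<\delta$, the vertex it provides lies in $C_\delta'$ or $D_\delta'$, according to the kind of piece $i$. It is therefore a candidate in Step 2, at distance at most $r_{i-1}+\epsilon$ from $x_{rand}$. The selected vertex $y$ is no farther from $x_{rand}$, so

$$
|y-x_{i-1}|\le r_{i-1}+2\epsilon\le3r_{i-1}. \tag{3}
$$

As $3r_{i-1}<\delta$, the vertex $y$ lies in the same set, and the coin ensures that Step 3 uses the matching move. By $(\ast)$, a vertex is added within $r_i$ of $x_i$. This proves the claim.

For $i=N$, the new vertex lies in $X_f$ because $r_N<\delta'$. The path to it from its root represents a motion plan.

*Item 2.* Replay the $N$ edges added during the good block. By (3), the replay starts within $3\epsilon<\delta'$ of $x_0$, hence in $X_0$. Applying $(\ast)$ for $i=1,\dots,N$ in turn shows that its $i$th extension is accepted and stays within $r_i$ of $\xi_i$. In particular, the replay ends in $X_f$ and is a motion plan $\psi'$.

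Pair the points of $\phi$ and $\phi'$ that have the same piece index $i$ and the same parameter $\sigma$. This pairing covers both domains. Paired points have equal jump counts, and their states differ by at most $r_N<\tilde\delta$. Each duration changes by at most $\epsilon$, so their ordinary times differ by at most $N\epsilon\le r_N<\tilde\delta$. Hence $\phi'$ and $\phi$ are $(\tilde\tau,\tilde\delta)$-close. ∎

**Remark 5.8.** The proof never conditions on the evolving tree, and it needs neither short time steps nor a binomial tail. The price is a conservative value of $b$, which the theorem of [1] also leaves unspecified.

The close plan becomes a path of the tree after a small change to Step 2.

**Corollary 5.9.** *Fix $q\in(0,1)$. Modify Step 2 so that, independently with probability $q$, it selects the most recently added vertex instead of a nearest one. Suppose Assumptions 5.2–5.5 hold. Then there are $a,b>0$ such that, whenever $\ell\ge k$, except with probability at most $a\exp(-bk)$, some path of the tree after $k$ iterations represents a motion plan to $\mathcal P_\delta$ whose state is $(\tilde\tau,\tilde\delta)$-close to $\phi$.*

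*Proof.* Require in addition that a good block use a nearest vertex in its first iteration and the newest vertex in the others. This multiplies $p$ by $(1-q)q^{N-1}$. The edges added during the block now form a path, which represents the replay in item 2. ∎

## 6 Counterexamples to the Uncorrected Statement

Return to Example 3.1, with the reference plan $0\to20\to30$ and $\delta=\delta'=1$. Take

$$
X_c=C'_\delta=A_{30},\qquad X_d=D'_\delta=A_0\cup A_{10}\cup A_{20}.
$$

Inputs are sampled uniformly from $[-1,1]$. Assumptions 5.2–5.5 hold for both choices of $X_0$ below.

**Proposition 6.1.** *For unmodified HyRRT on this example, with any $p_n\in(0,1)$ and any rule for breaking ties:*

1. *If $X_0=A_0\cup A_{40}$, then with probability at least $2^{-\ell}$ no motion plan is ever found.*
2. *If $X_0=A_0\cup A_{10}$, then there is $c>0$, independent of $\ell$, such that with probability at least $c$ no path of the tree ever represents a motion plan whose state is $(\tilde\tau,1)$-close to $\phi$.*

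*Proof.* In item 1, all roots lie in $A_{40}$ with probability $2^{-\ell}$. In that case no edge is ever added.

In item 2, a close plan must start in $A_0$. Its first edge then ends exactly at $20$, which is not in $X_f$. It suffices to show that, with probability at least $c$, no vertex at $20$ is ever selected.

Let $R$ be the event that some root lies in $A_{10}$, so that $\Pr(R)\ge1/2$. Call an iteration *shielding* if its flag is *jump* and $x_{rand}\in A_{10}$. This has probability $\beta=(1-p_n)/3$. On $R$, a shielding iteration with jump move $v$ selects a vertex in $A_{10}$ and adds a vertex at $20+v^3$.

For $\rho\in(0,1)$, let $F$ be the event that iterations 1 and 2 are shielding, with $v^3\in(0,\rho)$ and $v^3\in(-\rho,0)$, respectively. Then $\Pr(F)>0$. For $i\ge0$, let $\gamma_i^{\pm}$ be the minimum of $\rho$ and all positive values of $\pm v^3$ in the shielding iterations among $3,\dots,i+2$.

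On $R\cap F$, the tree has vertices in both $[20-\gamma_i^-,20)$ and $(20,20+\gamma_i^+]$ before iteration $i+3$. That iteration can therefore select a vertex at $20$ only on the event

$$
B_i=\{\text{its flag is }\textit{jump}\text{ and }x_{rand}\in[20-\gamma_i^-,\,20+\gamma_i^+]\}.
$$

The set $D'_\delta$ has length $6$, so independence and symmetry give

$$
\Pr(B_i)\le\mathbb E(\gamma_i^-+\gamma_i^+)/6\le\mathbb E\gamma_i^+ .
$$

Moreover, $\Pr(\gamma_i^+>s^3)\le(1-\beta s/2)^i$ for $0<s<1$. For $i\ge1$, it follows that

$$
\mathbb E\gamma_i^+\le\int_0^1 3s^2\exp(-\beta si/2)\,ds\le\frac{48}{(\beta i)^3}.
$$

Consequently,

$$
\sum_{i\ge0}\Pr(B_i)\le\rho+\sum_{i\ge1}\min\Big\{\rho,\frac{48}{(\beta i)^3}\Big\}.
$$

By dominated convergence, the right-hand side tends to $0$ with $\rho$. Fix $\rho$ so that it is at most $1/2$.

The events $R$, $F$, and $\bigcup_iB_i$ depend on the roots, the first two draws, and the later draws, respectively, so they are independent. With probability at least $c=\Pr(F)/4$, both $R$ and $F$ occur and no $B_i$ does. In that case no vertex at $20$ is ever selected. ∎

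The two items correspond to two steps of the original proof. That proof shows only that a suitable initialization has positive probability, and omits the complementary probability from the final bound. It also concatenates the extensions from successful iterations, although each may start at a different vertex from the one where its predecessor ended.

**Remark 6.2.** The Lipschitz inequalities in [1] are displayed on $C$ and $D$, but the proof applies them to the inflated system. The weaker reading does not suffice. In the example, take $X_0=A_0$ and redefine $g$ to equal $40$ outside the finite set $D$. Then $g$ is still Lipschitz on $D$, but almost surely every jump ends at $40$ and no plan is found.

## 7 Conclusion and Future Work

Under Assumptions 5.2–5.5, one root near the start and one good block of draws are enough for HyRRT to reach the goal. This gives an exponential failure bound when the number of roots is at least the number of iterations. A plan close to the reference plan is obtained at the same rate by replay, or as a path of the tree if the newest vertex is occasionally extended. Nearest-neighbor selection alone does not guarantee such a path. A natural next step is to find conditions on the dynamics under which it does.

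## References

[1] N. Wang and R. G. Sanfelice, "A rapidly-exploring random trees motion planning algorithm for hybrid dynamical systems," *IEEE Conference on Decision and Control*, 2022. arXiv:2210.15082.

[2] N. Wang and R. G. Sanfelice, "Motion planning for hybrid dynamical systems: Framework, algorithm template, and a sampling-based approach," arXiv:2406.01802, 2024.

[3] S. M. LaValle and J. J. Kuffner, "Randomized kinodynamic planning," *International Journal of Robotics Research*, vol. 20, no. 5, pp. 378–400, 2001.

[4] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," *IEEE Robotics and Automation Letters*, vol. 4, no. 2, 2019. arXiv:1809.07051.

[5] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, corrigendum to [4], *IEEE Robotics and Automation Letters*, vol. 8, no. 2, pp. 1149–1150, 2023.

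[6] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *International Journal of Robotics Research*, vol. 35, no. 5, pp. 528–564, 2016.

[7] M. Moncton and E. Frew, "Achieving asymptotic near-optimality without δ-similarity," arXiv:2609.04464, 2026.

[8] R. Goebel, R. G. Sanfelice, and A. R. Teel, "Hybrid dynamical systems," *IEEE Control Systems Magazine*, vol. 29, no. 2, pp. 28–93, 2009.

[9] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[10] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *International Journal of Robotics Research*, vol. 30, no. 7, pp. 846–894, 2011.
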